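# ON THE LIMIT OF ADAGRAD-NORM WITH LABEL NOISE: FLATTEST SOLUTIONS AND EXACT RECOVERY IN MATRIX SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Last-iterate theory for AdaGrad-Norm on non-convex losses shows that the gradient vanishes, but not which stationary point is produced. We study this question for least squares with bounded label noise, redrawn at every step. For any analytic model, bounded iterates that approach the regular zero-loss set converge almost surely to a critical point of the Hessian trace on that set. For overparameterized positive semidefinite matrix sensing with generic data, the result is global. From every full-rank initialization, either the predictions collapse to zero or the last iterate converges to a *globally flattest* solution, that is, one of minimum weighted nuclear norm. We also find the exact decay exponent of every eigenvalue. A trace condition and a cap on the initial step exclude collapse. Under that cap, O(qd) Gaussian measurements suffice for exact asymptotic recovery of a rank-q matrix in dimension d, with no small initialization, rank information or regularizer. The mechanism is the divergence of the sum of squared step sizes, which earlier analyses treat as an obstacle.

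## 1 INTRODUCTION

Adaptive gradient methods (Duchi et al., 2011; McMahan & Streeter, 2010) set their learning rate from the gradients they observe. The simplest one, AdaGrad-Norm, is

$$S_n=S_{n-1}+\|\nabla g(\theta_n,\xi_n)\|^2,\qquad \theta_{n+1}=\theta_n-\frac{\alpha_0}{\sqrt{S_n}}\nabla g(\theta_n,\xi_n),\tag{1}$$

where $\alpha_0,S_0>0$ and $\nabla g(\theta_n,\xi_n)$ is an unbiased estimate of the gradient of the loss $g$.

Jin et al. (2022) analyzed its last iterate on losses without saddle points. Anonymous (n.d.), our starting point, and Jin et al. (2024) allow saddle points and study the convergence $\nabla g(\theta_n)\to0$. For an overparameterized model this leaves the output undetermined. The iterates could approach a saddle point, keep moving, or settle at any of a continuum of minimizers with very different predictions.

The central difficulty in those papers is that $\sum_n\|\nabla g(\theta_n,\xi_n)\|^2/S_n$ diverges like $\ln S_n$. We show that this divergence decides the output. Under label noise, $\ln S_n$ is the clock of a second descent, which takes place among the minimizers and runs to completion.

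**Technological Challenges.**

(1) Known descriptions of motion among minimizers take a constant step size to zero over a finite rescaled horizon. We must follow one infinite run whose step sizes depend on the current noise.

(2) The matrix sensing loss is not globally smooth and need not be coercive, so it cannot control the size of the iterates.

(3) Both the loss and the Hessian trace have non-optimal critical points. Label noise does not excite all of their unstable directions. Moreover, the zero-loss set is typically singular at the low-rank matrix we want to recover.

**Contribution.**

(1) For analytic models, we prove convergence of bounded iterates that approach the regular zero-loss set, and identify the flow they follow (Theorem 3.1).

(2) For matrix sensing with generic data, we prove stability and, barring collapse, convergence to a globally flattest solution with exact eigenvalue exponents (Theorem 3.2).

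(3) We treat the singular planted case. With a capped initial step, we obtain exact recovery from the optimal order of Gaussian measurements (Theorem 3.3).

(4) For generic labels, we show that square-summable steps almost surely miss the flattest solutions, unless all solutions are equally flat (Theorem 3.4).

### 1.1 RELATED WORKS

Blanc et al. (2020) discovered that label noise penalizes the Hessian trace. Damian et al. (2021) proved approximate stationarity for the penalized loss, with a step size tuned to the accuracy. The closest work is Li et al. (2022). Using Katzenberger (1991), they derived the limiting flow of SGD as the step size tends to zero, and proved sparse recovery for diagonal networks in that limit. Our flow is a time change of theirs. HaoChen et al. (2021) treat diagonal networks with a staged schedule, Gatmiry et al. (2024) analyze the limiting flow for certain two-layer networks, and Li et al. (2025) derive a limiting dynamics for Adam. Our results concern the infinite-time limit of the discrete algorithm itself, and allow non-commuting measurements.

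Gunasekar et al. (2017) conjectured that gradient flow from vanishing initialization finds the minimum nuclear norm solution. Li et al. (2021) refuted this. Recovery from small initialization is known with a number of measurements quadratic in the rank (Li et al., 2018; Stöger & Soltanolkotabi, 2021). Those results include iteration counts, whereas ours are asymptotic. Ding et al. (2024) proved that flattest solutions recover low-rank matrices, without showing that an unregularized algorithm reaches them. Besançon & Le (2026) study convergence of AdaGrad's iterates under convexity and give a non-convex counterexample.

## 2 PROBLEM SETUP AND ASSUMPTIONS

Let $f:\mathbb R^D\to\mathbb R^N$ be real analytic and $y\in\mathbb R^N$. We consider

$$\min_\theta\ g(\theta)=\tfrac12\|r(\theta)\|^2,\qquad r=f-y.$$

Norms are Euclidean or Frobenius unless marked otherwise. Put

$$J=Df,\qquad K=JJ^\top,\qquad R=\|J\|^2,\qquad \mathcal M=\{\theta:r(\theta)=0,\ \operatorname{rank}J(\theta)=N\}.$$

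We call $R$ the *sharpness*, since $R=\operatorname{tr}\nabla^2g$ wherever $r=0$. Points of the manifold $\mathcal M$ are called *regular*. By Sard's theorem, for almost every $y$ all zero-loss points are regular.

**Assumption 2.1.** *The stochastic gradient is*

$$G_n=\nabla g(\theta_n,\xi_n)=J(\theta_n)^\top v_n,\qquad v_n=\Lambda_n(r(\theta_n)+\varepsilon_n).$$

*The diagonal matrix $\Lambda_n$ has entries $N/b$ on a uniformly drawn batch of size $b\in\{1,\dots,N\}$, and zero elsewhere. The coordinates of the $\varepsilon_n$ have a common bounded, centered law with a density. All batches and noise coordinates are independent.*

Write $\sigma^2=(N/b)\operatorname{Var}(\varepsilon_{1,1})$, $r_n=r(\theta_n)$ and $\gamma_n=\alpha_0/\sqrt{S_{n-1}}$. Step $n$ therefore uses $\gamma_{n+1}$. Let $\mathbb E_n$ denote expectation given $\xi_1,\dots,\xi_{n-1}$.

**Matrix sensing.** Let $A_1,\dots,A_N$ be symmetric $d\times d$ matrices. Take $\theta=U\in\mathbb R^{d\times d'}$ with $d'\ge d$, and set

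$$f(U)=\mathcal A(UU^\top),\qquad \mathcal A(X)_k=\tfrac12\langle A_k,X\rangle,\qquad A(v)=\sum_kv_kA_k,\qquad Q=\sum_kA_k^2.$$

Then (1) reads $U_{n+1}=(I-\gamma_{n+1}A(v_n))U_n$, and $R(U)=\langle Q,UU^\top\rangle$. We write $X_n=U_nU_n^\top$. We call $U$ *flattest* if $UU^\top$ solves

$$R_*=\min\{\langle Q,X\rangle:\ X\succeq0,\ \mathcal A(X)=y\}.\tag{2}$$

The objective is the nuclear norm of $Q^{1/2}XQ^{1/2}$. The dual problem maximizes $2\mu^\top y$ subject to $Q-A(\mu)\succeq0$.

**Assumption 2.2.**

*(1) $U_1$ has rank $d$, and $0\ne y=\mathcal A(\bar X)$ for some $\bar X\succeq0$.*

*(2) If $U\neq0$ and $f(U)=0$, then $\operatorname{rank}J(U)=N$.*

Item (2) holds for almost every $(A_1,\dots,A_N)$ (Appendix D.1). It holds vacuously for two-layer networks with quadratic activation, $A_k=x_kx_k^\top$, whose inputs span $\mathbb R^d$. It implies $Q\succ0$, since a nonzero $U$ with $QU=0$ has $f(U)=0$ and $J(U)=0$.

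We call the event $\{f(U_n)\to0\}$ *collapse*, following Chen et al. (2023). Let $L$ bound $\|A(\Lambda_1(z-y+\varepsilon_1))\|$ over $\|z\|\le1$ and all batches and noise values. The following condition, which does not involve $U_1$, will exclude collapse:

$$\operatorname{tr}A(y)>0,\qquad \frac{\alpha_0}{\sqrt{S_0}}\le\gamma_*:=\min\Big\{\frac1{2L},\frac{\operatorname{tr}A(y)}{2L^2}\Big\}.\tag{3}$$

For quadratic networks, the trace inequality follows from Assumption 2.2(1).

## 3 THEORETICAL RESULTS

The first result applies to every analytic model. Let $\pi$ be the nearest-point projection onto $\mathcal M$, and let $\varphi_t$ be the flow of $-\frac{\alpha_0^2}{4}\operatorname{grad}_{\mathcal M}\ln R$.

**Theorem 3.1.** *Under Assumption 2.1, the following hold almost surely on the event that $(\theta_n)$ is bounded and all its limit points lie in $\mathcal M$.*

*(1) $\theta_n$ converges to a critical point $\theta_\infty$ of $R|_{\mathcal M}$. Also $S_n/n\to\sigma^2R(\theta_\infty)$, and $g(\theta_n)=O(n^{-1/2+\delta})$ for every $\delta>0$.*

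*(2) For every $T>0$,*

$$\sup_{n\ge m,\ S_n\le e^TS_m}\big\|\theta_n-\varphi_{\ln(S_n/S_m)}(\pi(\theta_m))\big\|=O(m^{-1/10}).$$

The flow depends on neither the noise level nor the batch size. Our main theorem makes the conclusion global.

**Theorem 3.2.** *Fix $A_1,\dots,A_N$. There is a Lebesgue-null set of labels $y$ outside which the following holds under Assumptions 2.1 and 2.2, for all $\alpha_0,S_0>0$. Almost surely $(U_n)$ is bounded, and either collapse occurs or both of these statements hold:*

*(1) $U_n$ converges to a flattest solution.*

*(2) The dual of (2) has a unique solution $\mu$. If $0\le z_1\le\dots\le z_d$ are the eigenvalues of $Q-A(\mu)$, then the $i$-th largest eigenvalue of $X_n$ satisfies*

$$\lambda_i(X_n)=n^{-\alpha_0^2z_i/R_*+o(1)}.$$

*Under (3), collapse has probability zero. If Assumption 2.2(2) is dropped, the conclusions hold on the event that $(U_n)$ is bounded.*

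Thus the algorithm solves a semidefinite program whose objective it is never given. Its eigenvalue decay rates display the spectrum of the dual certificate. They also show that convergence is slow when $\alpha_0$ is small.

Labels generated by a low-rank matrix may lie in the excluded null set. The next theorem covers them.

**Theorem 3.3.** *Fix $X^*\succeq0$ of rank $q\ge1$ and let $y=\mathcal A(X^*)$. Suppose Assumption 2.1 holds.*

*(1) For almost every $(A_1,\dots,A_N)$ for which $X^*$ is the only solution of (2), and every $U_1$ of rank $d$, almost surely either collapse occurs or $X_n\to X^*$. Under (3), collapse has probability zero.*

*(2) Let $A_k=(W_k+W_k^\top)/2$ with independent standard Gaussian matrices $W_k$. Let $\delta\in(0,1)$ and $N\ge Cd(q+\ln(1/\delta))$, where $C$ is an absolute constant. With probability at least $1-\delta$ over the measurements, $\gamma_*>0$ and, for every $U_1$ of rank $d$ and all $\alpha_0/\sqrt{S_0}\le\gamma_*$,*

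$$U_nU_n^\top\to X^*\quad a.s.$$

The order $qd$ is the number of degrees of freedom of $X^*$, and no condition number appears. Fitting the data does not by itself force recovery. If $\ker\mathcal A$ contains a positive definite matrix, there are full-rank solutions arbitrarily far from $X^*$, and noiseless gradient descent started at one of them never moves.

Finally, divergence of the sum of squared steps is necessary in Theorem 3.2.

**Theorem 3.4.** *Suppose Assumptions 2.1 and 2.2 hold, all zero-loss points are regular, and $Q\notin\operatorname{span}(A_k)$. Replace the step size in (1) by any predictable $\eta_n>0$. Almost surely on $\{\sum_n\eta_n^2<\infty\}$, the distance from $U_n$ to the set of flattest solutions does not tend to zero.*

If $Q\in\operatorname{span}(A_k)$, all solutions are equally flat. Theorem 3.4 covers every Robbins–Monro schedule.

## 4 PROOF SKETCH

Complete proofs are in the appendices.

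### 4.1 PROOF SKETCH OF THEOREM 3.1

**Step 1:** We correct the coordinates by terms linear and quadratic in $r$. The corrected iterate has drift $-\frac14\sigma^2\gamma_n^2\operatorname{grad}_{\mathcal M}R$, up to a convergent error series.

**Step 2:** In the clock $\ln S_n$, the tails of that series decay exponentially. The Łojasiewicz inequality then gives convergence to a point.

### 4.2 PROOF SKETCH OF THEOREM 3.2

**Step 1:** The corrected sharpness replaces the loss as a Lyapunov function at infinity.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, $(U_n)$ is almost surely bounded.*

**Step 2:** The iterate is a product of invertible matrices applied to $U_1$. Near a non-optimal critical point of the loss, this product grows exponentially, whether or not the noise excites the unstable directions.

**Lemma 4.2.** *Suppose Assumptions 2.1 and 2.2(1) hold, and $r$ takes finitely many values on the critical set of $g$. Almost surely on the event of bounded iterates, either collapse occurs or $r_n\to0$ and $S_n\asymp n$. Under (3), only the second case occurs.*

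**Step 3:** The same product argument, now in the clock $\ln S_n$, forces dual feasibility.

**Lemma 4.3.** *Under Assumptions 2.1 and 2.2(1), statements (1) and (2) of Theorem 3.2 hold almost surely on the event in Theorem 3.1.*

### 4.3 PROOF SKETCH OF THEOREM 3.3 AND THEOREM 3.4

For generic measurements, singular solutions occur only where $UU^\top=X^*$. They therefore occupy a single level of $R$. We show that $R(U_n)$ converges by working away from that level. For Theorem 3.4, we show that $\ln\det X_n$ would have a finite limit, although flattest solutions are rank deficient.

## 5 CONCLUSION

Under label noise, the logarithmically divergent quadratic term of AdaGrad-Norm selects among minimizers. In generic positive semidefinite matrix sensing, barring collapse, it selects a globally flattest one. Finite-time bounds, rates in the singular planted case, and global selection for deeper models remain open.

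## REFERENCES

P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

Anonymous. On the convergence of AdaGrad-Norm for non-convex optimization. Manuscript, n.d.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

M. Besançon, T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251, 2023.

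A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530, 2021.

L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. *Information and Inference*, 2024.

J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

K. Gatmiry, Z. Li, S. Reddi, S. Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401, 2024.

S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. *NeurIPS*, 2017.

J. HaoChen, C. Wei, J. Lee, T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. *COLT*, 2021.

R. Jin, Y. Xing, X. He. On the convergence of mSGD and AdaGrad for stochastic optimization. *ICLR*, 2022.

R. Jin, X. Wang, B. Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.

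G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.

H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. *NeurIPS*, 2025.

Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*, 2018.

Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*, 2021.

Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.

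## A USEFUL LEMMAS

Constants $c,C>0$ may change from line to line, and $\Delta$ denotes a one-step increment.

We often work on an event such as "$\theta_n$ eventually lies in a compact set and $S_n\asymp n$". Such an event is covered by countably many events on which predictable inequalities with deterministic constants hold for all $n\ge n_0$. We argue on each of these after stopping at the first violation.

Assumption 2.1 gives $\mathbb E_n\|G_n\|^2\ge\sigma^2R(\theta_n)$, with equality up to $O(\|r_n\|^2)$ on compact sets. By the martingale strong law, $S_n\asymp n$ whenever the iterates are bounded and $\liminf R(\theta_n)>0$. For $\theta_n$ in a compact set $\mathcal K$ we have $\gamma_n\le C\gamma_{n+1}$, and hence

$$\sum_n\mathbf 1_{\theta_n\in\mathcal K}\,\gamma_n^3\|G_n\|^2\le C\sum_n\frac{S_n-S_{n-1}}{S_n^{3/2}}\le C.\tag{4}$$

The first two lemmas use the perturbed test function method (Kushner, 1984). Let $Y_1,\dots,Y_N$ be smooth vector fields and $r$ a smooth $\mathbb R^N$-valued map. Write $YV=(Y_kV)_k$ for the vector of directional derivatives. The main case is $Y_k=\nabla f_k$. All estimates are uniform on compact sets, and uniform in bounded $y$ when $r=f-y$.

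**Lemma A.1.** *Let $V$ be smooth with $\|YV\|\le C\|r\|$. Let $v=\Lambda_1(r(x)+s\varepsilon_1)$ with $0<s\le1$. For small $\eta$, the step $x\mapsto x-\eta\sum_kv_kY_k(x)$ satisfies*

$$\mathbb E\Delta V=-\eta\,r^\top YV+\tfrac12\eta^2s^2\sigma^2\sum_kD^2V(Y_k,Y_k)+O(\eta^2\|r\|^2+\eta^3s^2),$$

$$|\Delta V|\le C\eta(\|r\|+s)(\|r\|+\eta s).$$

*Replacing $\eta$ by $(1-\vartheta)\eta$, for a random $\vartheta\in[0,1]$, changes $\Delta V$ by at most $\vartheta$ times the last bound.*

**Lemma A.2.** *Suppose $K=(Y_kr_l)_{kl}$ is symmetric and positive definite. For smooth $\psi$, put*

$$\nu=K^{-1}Y\psi,\qquad \mathcal L\psi=(D\psi-\nu^\top Dr)\Big[\sum_k(DY_k)Y_k\Big].$$

*There is a smooth function $\Psi=\psi-\nu^\top r+r^\top Pr$, linear in $\psi$, such that*

$$Y\Psi=O(\|r\|),\qquad r^\top Y\Psi=O(\|r\|^3),\qquad\sum_kD^2\Psi(Y_k,Y_k)=-\mathcal L\psi+O(\|r\|).$$

For $Y_k=\nabla f_k$ we have $\mathcal L\psi=\frac12\langle\nabla\psi,\mathcal P\nabla R\rangle$, where $\mathcal P=I-J^\top K^{-1}J$. For AdaGrad-Norm,

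$$\vartheta=1-\gamma_{n+1}/\gamma_n\le\gamma_n^2\|G_n\|^2/\alpha_0^2.$$

So on compact sets where $K\succ0$, the two lemmas give, for small $\gamma_n$,

$$\mathbb E_n\Delta\Psi=-\tfrac12\sigma^2\gamma_n^2\mathcal L\psi+O(\gamma_n\|r_n\|^3+\gamma_n^2\|r_n\|+\gamma_n^3),\qquad|\Delta\Psi|\le C\gamma_n(\|r_n\|+\gamma_n).\tag{5}$$

**Lemma A.3.** *Let $R>0$ on a compact set $\mathcal K$, and let $V$ be smooth near $\mathcal K$. Suppose $\mathbb E_n\Delta V\le-(c/\gamma_n)\mathbb E_n(\Delta V)^2$ whenever $\theta_n\in\mathcal K$ and $\gamma_n$ is small. For each $a>0$, almost surely only finitely many $m$ admit an $n>m$ with $\theta_m,\dots,\theta_n\in\mathcal K$ and $V(\theta_n)\ge V(\theta_m)+a$.*

The next lemma is a stochastic statement of Poincaré–Perron type.

**Lemma A.4.** *Let $M_n$ be invertible matrices, with $M_n$ determined by $\xi_1,\dots,\xi_n$. Let $h_n>0$ be predictable, with $h_n\to0$ and $\sum h_n=\infty$. Suppose*

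$$\mathbb E_nM_n=I+h_nB_n,\qquad B_n\to B=B^\top,\qquad\|M_n-\mathbb E_nM_n\|^2\le Ch_nn^{-\kappa}$$

*for some $\kappa>0$. Almost surely, the $i$-th largest singular value of $M_n\cdots M_1$ equals $\exp\big((\lambda_i(B)+o(1))\sum_{k\le n}h_k\big)$.*

**Lemma A.5.** *If $F(p,\theta)$ is a polynomial, then for almost every $p$ the set $\{\nabla_pF(p,\theta):\nabla_\theta F(p,\theta)=0\}$ is finite.*

**Lemma A.6** (Benaïm, 1999, Propositions 4.1 and 6.4 and Theorem 5.7, with Sard's theorem). *Let $g\in C^\infty$, and let $\theta_{n+1}=\theta_n-\gamma_n\nabla g(\theta_n)+e_n$ be bounded, with $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Suppose that for every $T$, $\sum_{k=m}^ne_k\to0$ as $m\to\infty$, uniformly over $n$ with $\sum_{k=m}^n\gamma_k\le T$. Then the limit set is connected and consists of critical points of $g$.*

## B PROOFS OF LEMMAS IN SECTIONS 4 AND A

### B.1 PROOFS OF LEMMAS A.1 AND A.2

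We have $\mathbb Ev=r$, $\mathbb Evv^\top=s^2\sigma^2I+O(\|r\|^2)$ and $\|v\|\le C(\|r\|+s)$. Taylor's formula with remainder $O(\eta^3\|v\|^3)$ gives the expectation in Lemma A.1. Along the step, the derivative of $V$ with respect to the step size is $O(\|v\|(\|r\|+\eta\|v\|))$. This gives the other two claims.

For Lemma A.2, put $B_{kl}=Y_k\nu_l$. Let $P$ be the unique symmetric solution of $KP+PK=\frac12(B+B^\top)$. Then

$$Y_k\Psi=(\Omega r)_k+r^\top(Y_kP)r,\qquad\Omega=2KP-B=-\Omega^\top.$$

This proves the first two estimates. Since $K$ is symmetric, it also gives

$$\sum_kY_kY_k\Psi=\sum_{k,l}\Omega_{kl}K_{kl}+O(\|r\|)=O(\|r\|).$$

Finally, $D^2\Psi(Y_k,Y_k)=Y_kY_k\Psi-D\Psi[(DY_k)Y_k]$ and $D\Psi=D\psi-\nu^\top Dr+O(\|r\|)$. ∎

### B.2 PROOF OF LEMMA A.3

By (4) and $\mathbb E_m\|G_m\|^2\ge c$ on $\mathcal K$, we have $\mathbb E\sum_m\gamma_m^3\mathbf 1_{\theta_m\in\mathcal K}<\infty$. In particular, $\gamma_m$ is small at all but finitely many visits to $\mathcal K$.

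Start at such a visit. Until exit from $\mathcal K$, we have $|\Delta V|\le C\gamma_n\le C\gamma_m$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(c'V(\theta_n)/\gamma_m)$, stopped at exit, is a supermartingale for small $c'>0$. A gain of $a$ thus has conditional probability at most $e^{-c'a/\gamma_m}\le C\gamma_m^3$. Apply Borel–Cantelli. ∎

### B.3 PROOF OF LEMMA A.4

Use operator norms, and localize so that $\|B_n\|\le C_1$ and $h_n\le1$. Put $\Pi_{m,n}=M_{n-1}\cdots M_m$ and $t_{m,n}=\sum_{k=m}^{n-1}h_k$. Then

$$\Pi_{m,n}=I+\sum_{k=m}^{n-1}h_kB_k\Pi_{m,k}+\sum_{k=m}^{n-1}(M_k-\mathbb E_kM_k)\Pi_{m,k}.$$

Stop the last sum when $t_{m,n}>2$ or $\|\Pi_{m,n}\|>2e^{3C_1}$. Its increments have predictable bounds whose squares sum to $O(m^{-\kappa})$. By Azuma's inequality and Borel–Cantelli, it stays below $m^{-\kappa/4}$ for all large $m$. Gronwall's inequality shows that the norm threshold is not reached. It then gives $\Pi_{m,n}=e^{t_{m,n}B}+o(1)$, uniformly for $t_{m,n}\le2$.

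Cut time into blocks with $t_{m,n}=1+o(1)$. The block products $H_j$ tend to $e^B$. Let $\lambda=\|e^B\|$, and let $P_1$ project onto the corresponding eigenspace. For large $j$, $H_j$ preserves the cone $\|w-P_1w\|\le\|P_1w\|$. On this cone it multiplies $\|P_1w\|$ by at least $\lambda-o(1)$. The earlier factors are invertible and $\|H_j\|\to\lambda$, so

$$j^{-1}\ln\|H_j\cdots H_1\|\to\ln\lambda.$$

Applying this to exterior powers gives all singular values. Incomplete blocks and their inverses are bounded, so they do not change the exponents. ∎

### B.4 PROOF OF LEMMA A.5

Partition $\{(p,\theta):\nabla_\theta F=0\}$ into finitely many smooth semialgebraic manifolds. On each one, $dF=\sum_iF_{p_i}\,dp_i$, and hence $\sum_idF_{p_i}\wedge dp_i=0$.

By Sard's theorem, almost every $p$ is a regular value of the projection from every piece. Along such a fiber the forms $dp_i$ are independent. Contracting the identity with a vector $\zeta$ tangent to the fiber gives $dF_{p_i}(\zeta)=0$ for all $i$. So $\nabla_pF$ is constant on each of the finitely many components of the fiber. ∎

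### B.5 PROOF OF LEMMA 4.1

Write $\rho_n=\|U_n\|$. Every step has length at most $\alpha_0$.

**Step 1: large iterates have small steps.** We claim that there is a deterministic $C_0$ such that, almost surely, $\gamma_n\rho_n^4\le C_0$ whenever $\rho_n$ exceeds a finite random threshold.

The quantity $v_n^\top f(U_n)$ is a bounded nonnegative combination of the terms $(f_k-y_k+\varepsilon_{n,k})f_k$, so it is at least $-C$. Therefore

$$\rho_{n+1}^2-\rho_n^2\le C\gamma_{n+1}+\alpha_0^2\|G_n\|^2/S_n.\tag{6}$$

As $Q\succ0$, some $k$ has $\|A_kU_n\|\ge c\rho_n$. Condition on $k$ being in the batch and on the other noise coordinates. Since $\varepsilon_{n,k}$ has a density, $\|G_n\|\ge c\rho_n$ with conditional probability at least a constant $p>0$, after reducing $c$. Call this event a success.

Consider the successive times $n_1<n_2<\cdots$ at which $\rho_n\ge2^j$. Let $N_l$ count the successes among the first $l$ of them. Then $e^{pl/2-N_l}$, stopped if these times run out, is a supermartingale. With probability at least $1-e^{-j}$, we therefore have $N_l\ge pl/2-j$ for all $l$. By Borel–Cantelli this holds for all large $j$. It gives $S_{n_l}\ge c4^jl$ for $l>4j/p$, and so

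$$\sum_{n_l\le n}\gamma_{n_l+1}\le Cj+C4^{-j}\sqrt{S_n}.$$

Suppose $2^{j+1}\le\rho_{n+1}<2^{j+2}$ with $j$ large. Summing (6) over the current excursion above $2^j$ gives

$$4^j\le Cj+C4^{-j}\sqrt{S_n}+\alpha_0^2\ln(S_n/S_0).$$

This forces $\sqrt{S_n}\ge c16^j$, which proves the claim.

**Step 2: a Lyapunov function.** Let $\Psi$ be the correction of $R$ from Lemma A.2. Put $\rho=\|U\|$ and $t=\|r\|^2/\rho^4$. First take $\rho=1$ and $\|y\|$ small.

By Assumption 2.2(2) and compactness, there is $t_0>0$ such that $t\le2t_0$ implies

$$K\succeq cI,\qquad|\Psi-R|\le R/2,\qquad\langle\mathcal P\nabla R,U\rangle=2R-2\nu^\top f\ge c.$$

Let $\mathcal D=-\sum_kr_kY_k$. Then $\mathcal D\rho^2=-4\|r\|^2-4r^\top y$ and $\mathcal D\|r\|^2=-2r^\top Kr$. After reducing $t_0$ and $\|y\|$, we have $\mathcal Dt\le-ct$ for $t\le t_0$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,t_0/2]$ and zero beyond $t_0$. Choose a smooth nondecreasing $h$, equal to $t^2$ on $[0,t_0/2]$ and constant beyond $t_0$. Define

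$$V=R+\chi(t)(\Psi-R)+\kappa\rho^2t+\beta\rho^2h(t).$$

For small enough $\|y\|$, the following hold on the whole unit sphere:

$$\mathcal D\big(R+\chi(t)(\Psi-R)\big)\le Ct^{3/2},\qquad\mathcal D(\rho^2t)\le-ct+Ct^2,\qquad\mathcal D(\rho^2h(t))\le-ct^2.$$

For the last bound, use $\mathcal Dt\le-ct$ when $t\le t_0/2$. Otherwise use $h'(t)\mathcal Dt\le0$ and $\mathcal D\rho^2\le-2t$.

Lemma A.2 and the lower bound on $\|\mathcal P\nabla R\|$ also give

$$\sum_kD^2V(Y_k,Y_k)\le-c+C\kappa+C_\beta\|r\|.$$

Take $\kappa$ small and then $\beta$ large. Now $\mathcal DV\le-c\|r\|^2$, $YV=O(\|r\|)$ and $V\asymp1$. Lemma A.1 and Young's inequality yield, for small $\eta$,

$$\mathbb E\Delta V\le-c(\eta\|r\|^2+\eta^2s^2).\tag{7}$$

**Step 3: rescaling.** The construction is homogeneous: $V(aU;a^2y)=a^2V(U;y)$. Dividing the iteration by $\rho=\rho_n$ gives the step of Lemma A.1 with labels $y/\rho^2$ and

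$$\hat r=r_n/\rho^2,\qquad s=\rho^{-2},\qquad\eta=\gamma_n\rho^2.$$

Suppose $\gamma_n\rho^4\le C_0$. Then $\eta\le C_0/\rho^2$ and

$$\vartheta\le C\eta^2\rho^2(\|\hat r\|+s)^2\le C\eta(\|\hat r\|+s)^2.$$

The error caused by $\vartheta$ is $O(\eta^2(\|\hat r\|^4+s^4))$, which (7) absorbs for large $\rho$. So there is a deterministic $\bar\rho$ such that $\rho_n\ge\bar\rho$ and $\gamma_n\rho_n^4\le C_0$ imply

$$\mathbb E_n\Delta V\le-c\rho^2(\eta\|\hat r\|^2+\eta^2s^2),\qquad|\Delta V|\le C\rho^2\eta(\|\hat r\|+\eta s).$$

Also $V\asymp\rho^2$ for $\rho\ge\bar\rho$.

If $\rho_n\to\infty$, Step 1 makes these bounds valid eventually. This contradicts the convergence of stopped nonnegative supermartingales. Hence $\liminf\rho_n<\infty$.

The same bounds verify the hypothesis of Lemma A.3 on each fixed annulus beyond $\bar\rho$. Crossing a sufficiently wide annulus outward raises $V$ by at least one, so this happens only finitely often. Applying this to annuli with integer radii shows that $(\rho_n)$ is bounded. ∎

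### B.6 PROOF OF LEMMA 4.2

Given the past and the batch, $\det(I-\gamma_{n+1}A(v_n))$ is analytic in $\varepsilon_n\in\mathbb R^N$ and equals one at $\varepsilon_n=-r_n$. So all factors

$$M_n=I-\gamma_{n+1}A(v_n)$$

are almost surely invertible. Since $U_1$ has rank $d$, bounded iterates imply bounded products $M_n\cdots M_1$. They also imply $S_n=O(n)$, and hence $\sum\gamma_n=\infty$.

If $S_n$ is bounded, then $\sum\mathbb E_n\|G_n\|^2<\infty$, because the summands $\|G_n\|^2$ are bounded. Thus $R(U_n)\to0$, which implies collapse. Assume from now on that $\gamma_n\to0$.

**The residual converges.** Let $e_n=\gamma_n(\nabla g(U_n)-G_n)$, localized to a compact set. Cut time at stopping times into blocks with $1\le\sum\gamma_n\le1+\gamma_1$. On each block, the Burkholder and Cauchy–Schwarz inequalities give

$$\mathbb E\max\Big\|\sum e_n\Big\|^4\le C\,\mathbb E\Big[\sum\gamma_n\cdot\sum\frac{\|e_n\|^4}{\gamma_n}\Big]\le C\,\mathbb E\sum\gamma_n^3\|G_n\|^2.$$

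By (4), these bounds are summable over blocks. The remaining errors $(\gamma_n-\gamma_{n+1})G_n$ are absolutely summable. Lemma A.6 and the finiteness hypothesis now give $r_n\to r_\infty$.

**Its limit is $-y$ or $0$.** If $r_\infty=-y$, collapse occurs. Otherwise $\|f(U_n)\|$ is eventually bounded below. So is $R(U_n)$, and therefore $S_n\asymp n$.

At a limit point, $A(r_\infty)U=0$, so $r_\infty^\top f(U)=0$. Consequently

$$\langle A(r_\infty),\bar X\rangle=2r_\infty^\top y=-2\|r_\infty\|^2.$$

If $r_\infty\neq0$, then $-A(r_\infty)$ has a positive eigenvalue. Lemma A.4, with $h_n=\gamma_n$, $B=-A(r_\infty)$ and $\kappa=1/2$, makes the products unbounded. Hence $r_\infty=0$.

**No collapse under (3).** On collapse, whether or not $\gamma_n\to0$, we eventually have $\|A(v_n)\|\le L$. Thus

$$\ln\det M_n\ge-\gamma_{n+1}\operatorname{tr}A(v_n)-\gamma_n^2L^2.$$

Replacing $\gamma_{n+1}$ by $\gamma_n$ costs a summable error. Since $r_n\to-y$, the martingale strong law shows that the partial sums of the right side are at least $(\frac12\operatorname{tr}A(y)-o(1))\sum\gamma_n$. So $\det X_n\to\infty$, contradicting boundedness. ∎

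### B.7 PROOF OF LEMMA 4.3

Theorem 3.1, proved independently in Appendix C, gives $U_n\to U_\infty\in\mathcal M$. Put

$$\mu(U)=K^{-1}J[QU],\qquad\mu=\mu(U_\infty),\qquad Z=Q-A(\mu).$$

Criticality of $U_\infty$ says that $ZU_\infty=0$.

Adjoin a vector $w\in\mathbb R^d$ to the state and use the fields $Y_k(U,w)=(A_kU,A_kw)$. The residual and $K$ are unchanged, and $\sum_k(DY_k)Y_k=(QU,Qw)$. Applying Lemma A.2 to the coordinates of $w$ gives

$$\Psi=T(U)w,\qquad T(U)=I+O(\|r\|),\qquad\mathcal Lw=(Q-A(\mu(U)))w.$$

For large $n$, put $\widetilde M_n=T(U_{n+1})M_nT(U_n)^{-1}$ and $h_n=\sigma^2\gamma_n^2/2$. These matrices are invertible, as shown in B.6. Since $\|r_n\|=O(n^{-1/5})$, (5) gives

$$\mathbb E_n\widetilde M_n=I-h_n(Z+o(1)),\qquad\|\widetilde M_n-\mathbb E_n\widetilde M_n\|^2=O(h_nn^{-2/5}).$$

Also $\sum_{k\le n}h_k\sim\alpha_0^2\ln n/(2R(U_\infty))$. The factors $T$ telescope, so Lemma A.4 yields

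$$\lambda_i(X_n)=n^{-\alpha_0^2z_i/R(U_\infty)+o(1)},$$

where $z_1\le\dots\le z_d$ are the eigenvalues of $Z$. Because $X_n$ is bounded, $Z\succeq0$.

Every feasible $X$ now satisfies

$$\langle Q,X\rangle=\langle Z,X\rangle+2\mu^\top y\ge2\mu^\top y=R(U_\infty).$$

Hence $U_\infty$ is flattest and $\mu$ is dual optimal. Any dual solution $\mu'$ satisfies $(Q-A(\mu'))U_\infty=0$ by complementary slackness. Since $J(U_\infty)$ has rank $N$, this forces $\mu'=\mu$. ∎

## C PROOF OF THEOREM 3.1

On the stated event, $r_n\to0$, $K(\theta_n)\succeq cI$ eventually, and $\gamma_n\asymp n^{-1/2}$.

**Step 1: the residual.** We have $r_{n+1}=r_n-\gamma_nKv_n+O(\gamma_n^2)$. For an integer $p\ge2$, Taylor's formula and Young's inequality give

$$\begin{aligned}\mathbb E_n\|r_{n+1}\|^{2p}&\le(1-c\gamma_n)\|r_n\|^{2p}+C\gamma_n^2\|r_n\|^{2p-2}+C\gamma_n^{2p}\\&\le(1-c'\gamma_n)\|r_n\|^{2p}+C\gamma_n^{p+1}.\end{aligned}$$

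For $a<(p-1)/2$, the process $n^a\|r_n\|^{2p}$ is therefore eventually a nonnegative supermartingale up to summable errors. It is almost surely bounded. Taking $p$ large proves the bound on $g$. In particular, $\|r_n\|=O(n^{-1/5})$.

**Step 2: the flow.** Put $p_n=\pi(\theta_n)$ and $h_n=\sigma^2\gamma_n^2/4$. Apply (5) to the coordinate functions. The corrected iterate, $\theta_n$ and $p_n$ differ by $O(n^{-1/5})$. The drift errors are $O(n^{-11/10})$.

The martingale increments are $O(n^{-7/10})$. Their series still converges after weighting by $n^{1/10}$, so its tails are $O(m^{-1/10})$. Uniformly in $n\ge m$, we obtain

$$p_n-p_m=-\sum_{k=m}^{n-1}h_k\operatorname{grad}_{\mathcal M}R(p_k)+O(m^{-1/10}).$$

Let $\phi$ be the flow of $-\operatorname{grad}_{\mathcal M}R$, and put $t_{m,n}=\sum_{k=m}^{n-1}h_k$. For bounded $t_{m,n}$, Gronwall's inequality gives

$$p_n=\phi_{t_{m,n}}(p_m)+O(m^{-1/10}).\tag{8}$$

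To justify the use of the flow, cut off its vector field outside a neighborhood of the limit set. Estimate (8) shows that the cutoff is never reached for large $m$.

The same martingale argument gives

$$\ln(S_n/S_m)=\frac4{\alpha_0^2}\sum_{k=m}^{n-1}h_kR(p_k)+O(m^{-1/10}).$$

The time change $ds=4\alpha_0^{-2}R\,dt$ turns $\phi$ into $\varphi$. This proves part (2).

**Step 3: convergence.** We adapt the Łojasiewicz argument (Absil et al., 2005). Let $m_j$ be the first index with $t_{1,m_j}\ge j$. Put $u_j=p_{m_j}$ and $a_j=\|\operatorname{grad}_{\mathcal M}R(u_j)\|$.

Since $h_n\asymp1/n$, (8) gives $u_{j+1}=\phi_1(u_j)+O(e^{-\kappa j})$ for some $\kappa>0$. The gradient norm changes by at most a constant factor during one unit of flow. Hence

$$\|u_{j+1}-u_j\|\le C(a_j+e^{-\kappa j}),\qquad R(u_{j+1})\le R(u_j)-ca_j^2+Ce^{-\kappa j}.$$

It follows that $R(u_j)$ has a limit $R_\infty$ and that $a_j\to0$.

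Put $b_j=a_j+e^{-\kappa j/2}$ and $E_j=R(u_j)-R_\infty+C'e^{-\kappa j}$. For large $C'$, we have $E_j-E_{j+1}\ge cb_j^2$, so $E_j$ decreases to zero.

The Łojasiewicz inequality on the analytic manifold $\mathcal M$ gives $|R(u_j)-R_\infty|^\beta\le Ca_j$ for some $\beta\in[1/2,1)$ and all large $j$. The constants are uniform because the limit set is compact. Thus $E_j^\beta\le Cb_j$, and by concavity

$$E_j^{1-\beta}-E_{j+1}^{1-\beta}\ge cb_j.$$

Therefore $\sum b_j<\infty$, and $u_j$ converges to a critical point. By (8), so does $\theta_n$. The martingale strong law gives $S_n/n\to\sigma^2R(\theta_\infty)$. ∎

## D PROOF OF THEOREM 3.2

Exclude the critical values of $f$. Also exclude the null set given by Lemma A.5 for $F(y,U)=\frac12\|f(U)-y\|^2$. Since $\nabla_yF=-r$, the finiteness hypothesis of Lemma 4.2 then holds.

Lemma 4.1 gives boundedness, and this is the only use of Assumption 2.2(2). By Lemma 4.2, outside collapse all limit points have zero loss. They are regular by the choice of $y$, so Lemma 4.3 applies. Lemma 4.2 also excludes collapse under (3). ∎

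### D.1 PROOF OF THEOREM 3.3

**Step 1: generic measurements.** On $\{UU^\top\ne X^*\}$, the map

$$(A_1,\dots,A_N,U)\mapsto\mathcal A(UU^\top-X^*)$$

is a submersion, as one sees by varying the $A_k$. By parametric transversality, for almost all measurements every zero-loss point with $UU^\top\neq X^*$ is regular. The same argument with $X^*$ replaced by $0$ gives Assumption 2.2(2).

Apply Lemma A.5 to $F=\frac12\|\mathcal A(UU^\top-X^*)\|^2$, with the measurements as parameters. We have $\langle\nabla_{A_k}F,A_l\rangle=r_kr_l$. So $rr^\top$, and hence $r$, takes finitely many values on the critical set of $g$.

Lemmas 4.1 and 4.2 now apply. Outside collapse, the iterates are bounded, $r_n\to0$, and the steps tend to zero. Condition (3) excludes collapse.

**Step 2: the sharpness converges.** The semialgebraic function $R|_{\mathcal M}$ has finitely many critical values. Take an interval $[a,a']\subset(0,\infty)$ with rational endpoints that avoids these values and $\langle Q,X^*\rangle$.

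The set $\{r=0,\ a\le R\le a'\}$ is compact. On it, $K\succ0$ and $\mathcal P\nabla R\ne0$. Both properties persist on $\mathcal K=\{\|r\|\le r_0,\ a\le R\le a'\}$ for small $r_0$.

Let $V=\Psi+\kappa\|r\|^2$, where $\Psi$ corrects $R$. On $\mathcal K$, (5) and Lemma A.1 give

$$\mathbb E_n\Delta V\le-(c-C\kappa)\gamma_n^2-c\kappa\gamma_n\|r_n\|^2+C(\gamma_n\|r_n\|^3+\gamma_n^2\|r_n\|+\gamma_n^3).$$

Choose $\kappa$ and then $r_0$ small. For small $\gamma_n$, the right side is at most $-c(\gamma_n^2+\gamma_n\|r_n\|^2)$. Since $|\Delta V|\le C\gamma_n(\|r_n\|+\gamma_n)$, Lemma A.3 applies.

The steps and the difference $V-R$ tend to zero along the iterates in $\mathcal K$. Hence $R(U_n)$ crosses $[a,a']$ upward only finitely often. Every open interval of positive numbers contains such an $[a,a']$, so $R(U_n)$ converges.

If its limit differed from $\langle Q,X^*\rangle=R_*$, all limit points would be regular. Lemma 4.3 would then give the limit $R_*$, a contradiction. So every limit point of $X_n$ solves (2), and $X_n\to X^*$. This proves part (1).

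**Step 3: Gaussian measurements.** It remains to check uniqueness in (2) and the trace inequality in (3). The uniqueness argument is standard; compare Ding et al. (2024).

Put $\ell=300q$. By Candès & Plan (2011, Theorem 2.3), if $N\ge C\ell d$, then with probability at least $1-Ce^{-cN}$ every symmetric $E$ of rank at most $\ell$ satisfies

$$\tfrac12\|E\|\le2N^{-1/2}\|\mathcal A(E)\|\le\tfrac32\|E\|.$$

Split any $E\in\ker\mathcal A$ into spectral blocks $E_1,E_2,\dots$ of $\ell$ eigenvalues, ordered by decreasing magnitude. Then $\sum_{j\ge2}\|E_j\|\le\|E\|_*/\sqrt\ell$, where $\|\cdot\|_*$ is the nuclear norm. The displayed inequality gives $\|E_1\|\le3\sum_{j\ge2}\|E_j\|$. Hence

$$\|E\|\le4\|E\|_*/\sqrt\ell.\tag{9}$$

For a unit vector $u$, $u^\top Qu$ is a sum of $Nd$ independent squared Gaussians with variances $1$ or $1/2$. Bernstein's inequality and a $1/4$-net show that $2Q/(N(d+1))$ is within $1/10$ of $I$ in operator norm, with probability at least $1-2e^{-cNd}$.

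Let $X$ be feasible with $\langle Q,X\rangle\le\langle Q,X^*\rangle$, and put $E=X-X^*$. Then $\operatorname{tr}E\le\|E\|_*/10$. Write $E=E'+E''$, where $E''\succeq0$ is the compression of $E$ to $\ker X^*$. The matrix $E'$ has rank at most $2q$, and $\|E'\|\le\|E\|$. Therefore

$$\|E\|_*\le\|E'\|_*+\operatorname{tr}E''\le2\|E'\|_*+\|E\|_*/10,$$

which gives $\|E\|_*\le4\sqrt q\,\|E\|$. Together with (9), this forces $E=0$.

Finally, $2\operatorname{tr}A(y)=\sum_k\langle A_k,X^*\rangle\langle A_k,I\rangle$. The terms are independent, with mean $\operatorname{tr}X^*\ge\|X^*\|$ and sub-exponential norm at most $C\sqrt d\,\|X^*\|$. By Bernstein's inequality, the sum is positive with probability at least $1-e^{-cN/d}$.

For the stated $N$, the three failure probabilities total at most $\delta$. Gaussian measurements have a density, so part (1) applies. ∎

### D.2 PROOF OF THEOREM 3.4

The set of flattest solutions is compact and consists of regular points. Each of them satisfies a Lagrange condition $(Q-A(\mu))U=0$. Since $Q\notin\operatorname{span}(A_k)$, each has rank less than $d$.

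Work on the event that $\sum\eta_n^2<\infty$ and $U_n$ approaches this set. Then $\det X_n\to0$. As in B.6, $\det X_n>0$ for all $n$ almost surely.

Eventually $\mathbb E_n\|r_{n+1}\|^2\le(1-c\eta_n)\|r_n\|^2+C\eta_n^2$. The Robbins–Siegmund theorem gives $\sum\eta_n\|r_n\|^2<\infty$.

Put $\tau=(\operatorname{tr}A_k)_k$ and $\zeta(U)=\tau^\top K^{-1}r$. Then $Y\zeta=\tau+O(\|r\|)$, while

$$\Delta\tfrac12\ln\det X_n=-\eta_n\tau^\top v_n+O(\eta_n^2).$$

The increments of $\frac12\ln\det X_n-\zeta(U_n)$ therefore have conditional mean $O(\eta_n\|r_n\|^2+\eta_n^2)$ and conditional variance $O(\eta_n^2)$. Both are summable, so this process has a finite limit. Since $\zeta(U_n)\to0$, this contradicts $\det X_n\to0$. ∎
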